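# Bayes-Optimal Probability Estimation Beyond Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy training on binary outcomes can destroy probability estimates in high dimensions. Early stopping and calibration losses limit the damage, but it has been unclear what the best training objective is, except for idealized inputs such as Gaussian vectors. We answer this question for logistic models on fixed features of any dimension. Our main assumption is that, outside a low-dimensional subspace, independent examples are nearly orthogonal. We study cross entropy plus a leave-one-out calibration loss, whose sum is the free energy of expectation propagation. We prove that this objective is geodesically convex for every dataset, so alternating discrimination and calibration steps converges to its only stationary point. We then prove that the resulting probabilities agree asymptotically with exact Bayesian inference, even if the model is misspecified. When the prior is correct, they attain the smallest possible error with respect to the ground-truth probabilities, they are calibrated, and their error can be computed from unlabeled inputs.

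## 1 Introduction

*How should a model be trained if its output is to be read as a probability? How accurate can that probability be? Can its accuracy be measured when only outcomes are recorded?*

Liu et al. (2022) study these questions for deep networks. In a logistic model with Gaussian inputs, they prove that gradient descent first improves the estimated probabilities and, if the dimension is large enough, later drives them to 0 or 1. Their remedy, CaPE, alternates between a discrimination loss and a calibration loss computed on the training set. It works well in experiments, but has no guarantee.

The goal of this work is to show that an alternation of this kind can be exactly optimal, for features with dependent coordinates, clusters and arbitrary spectra. The objective we use comes from approximate Bayesian inference (Opper & Winther, 2000, 2005; Minka, 2001). Our contribution is its analysis:

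- We prove that the objective is strictly geodesically convex for every dataset. In particular, expectation propagation for logistic regression has exactly one fixed point.
- We prove that its minimizer asymptotically reproduces the posterior distribution of the logit of a new input. No relation between the dimension and the sample size is needed, and the signal need not be weak.
- Under the Gaussian prior, we deduce optimality among all estimators, calibration, and a consistent estimate of the error that uses no ground truth.
- We prove a central limit theorem for projections of strongly log-concave measures. The direction may have any distribution under which two independent draws are nearly orthogonal.

## 2 Problem Formulation

The training set consists of feature vectors $x_1,\dots,x_n\in\mathbb R^d$, such as the last hidden layer of a frozen network, and outcomes $y_i\in\{0,1\}$. We write $x,x'$ for new inputs. The dimension, the input distribution and the ground-truth probability $p(\cdot)$ may all change with $n$.

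**(A1) Bounded features.** The inputs are i.i.d., with $0<\|x\|\le R$ for a fixed $R$.

**(A2) Near orthogonality.** There are a fixed even $q\ge4$ and subspaces $V$ of dimension $o(n)$ such that the projection $P$ onto $V^\perp$ satisfies
$$n\,\mathbb E\langle Px,Px'\rangle^q\to0.$$

**(A3) Inherent uncertainty.** Given the inputs and $p$, the outcomes are independent with $y_i\sim\mathrm{Bernoulli}(p(x_i))$. The function $p$ may be random, but is independent of the inputs. The log-odds of $p(x)$ are bounded in probability.

Let $\sigma$ be the sigmoid, $A(z)=\log(1+e^z)$, and $\ell_y(z)=A(z)-yz$ the cross entropy. The posterior and its prediction are
$$\mu(d\theta)\propto\exp\Big(-\tfrac12\|\theta\|^2-\sum_i\ell_{y_i}(\langle\theta,x_i\rangle)\Big)d\theta,\qquad p_B(x)=\mathbb E_\mu\,\sigma(\langle\theta,x\rangle).$$
We say that *the prior is correct* if $p(x)=\sigma(\langle\theta^*,x\rangle)$ with $\theta^*\sim N(0,I_d)$. The log-odds are then automatically bounded in probability.

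## 3 Evaluation Metrics

Let $\mathbb E_x$ average over a new input, with the training set and $p$ held fixed.

**Error against the ground truth.** We use $\mathrm{MSE}_p(\hat p)=\mathbb E_x(\hat p(x)-p(x))^2$. If the prior is correct, $p_B(x)$ is the conditional mean of $p(x)$, so every estimator satisfies
$$\mathbb E\,\mathrm{MSE}_p(\hat p)=\mathbb E\,\mathrm{MSE}_p(p_B)+\mathbb E(\hat p(x)-p_B(x))^2.\tag{1}$$

**Calibration error.** For a fixed number of bins $I_j$, which may depend on the training set,
$$\mathrm{ECE}(\hat p)=\sum_j\big|\mathbb E_x[(p(x)-\hat p(x))\mathbf 1\{\hat p(x)\in I_j\}]\big|.$$

## 4 Limits of Early Stopping

Gradient descent from zero, on any loss of the training logits, keeps the weights $w$ in the span of the training inputs. This covers early stopping, weight decay and CaPE on fixed features. Recalibration then outputs $h(\langle w,x\rangle)$ for some data-dependent $h$. No such method is optimal throughout our setting.

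To see this, let the prior be correct. Let $x$ equal $e_0$ or $e_0+e_J$ with equal probability, where $J$ is uniform on $\{1,\dots,n^2\}$. Then (A2) holds with $V=\mathrm{span}(e_0)$. With probability at least $1-1/n$, a new $J$ is absent from the training set, and the two types of input get the same score.

The examples equal to $e_0$ determine $\theta_0^*$ consistently. The two Bayes probabilities therefore approach $\sigma(\theta^*_0)$ and $\mathbb E_Z\,\sigma(\theta_0^*+Z)$, where $Z$ denotes a standard normal variable throughout. By (1), the excess error is asymptotically at least a quarter of their mean squared difference, which is positive.

Thus an optimal model must keep track of the uncertainty in each logit.

## 5 Leave-One-Out Calibrated Training

The model consists of a vector $m$ and a positive definite matrix $C$. It predicts
$$\hat p(x)=\mathbb E_Z\,\sigma\big(\langle m,x\rangle+Z\sqrt{x^\top Cx}\big).$$
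Write $z_i=\langle m,x_i\rangle$ and $s_i=x_i^\top Cx_i$. Training minimizes $\mathcal L=\mathcal L_D+\mathcal L_C$.

**Discrimination loss.** This is cross entropy with weight decay:
$$\mathcal L_D(m)=\sum_i\ell_{y_i}(z_i)+\tfrac12\|m\|^2.$$

**Calibration loss.** Unlike the one in CaPE, this loss does not involve the outcomes:
$$\mathcal L_C(m,C)=\sum_i c(z_i,s_i)+\tfrac12(\operatorname{tr}C-\log\det C).$$
Here $c(z,s)=G(z,s)+\frac12\log(2\pi es)-A(z)$, where
$$G(z,s)=\sup_{a\in\mathbb R,\,b\ge0}\Big\{az-\tfrac b2(z^2+s)-\Lambda(a,b)\Big\},\qquad\Lambda(a,b)=\log\int e^{a\zeta-b\zeta^2/2-A(\zeta)}d\zeta.\tag{2}$$

> **Algorithm 1.** Start from any $(m,C)$ and repeat:
> 1. Discrimination step: minimize $\mathcal L$ over $m$.
> 2. Calibration step: minimize $\mathcal L_C$ over $C$.

The stationarity conditions explain the name. They assign to example $i$ a *leave-one-out forecast* $N(\omega_i,v_i)$ of its logit, with $v_i>0$. Let $\zeta_i$ follow this distribution reweighted by the likelihood $e^{-\ell_{y_i}}$. The conditions are
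$$\begin{gathered}z_i=\mathbb E\zeta_i,\qquad s_i=\operatorname{Var}\zeta_i,\\ m=\sum_i\big(y_i-\mathbb E\sigma(\zeta_i)\big)x_i,\qquad C^{-1}=I+\sum_i\Big(\frac1{s_i}-\frac1{v_i}\Big)x_ix_i^\top.\end{gathered}\tag{3}$$
The first line says that an outcome moves its own fitted logit exactly as far as Bayes' rule prescribes. In the second, the coefficient of $x_i$ in $m$ is minus the derivative in $\omega_i$ of the cross entropy of the leave-one-out probability $\mathbb E_Z\,\sigma(\omega_i+\sqrt{v_i}Z)$.

**Theorem 5.1 (Informal).** *For every dataset, Algorithm 1 converges to the unique solution of (3). Under (A1)–(A3), the resulting probabilities do not collapse, and $\hat p(x)-p_B(x)\to0$ in probability. If the prior is correct, they are asymptotically calibrated and have the smallest expected $\mathrm{MSE}_p$ of any estimator.*

Appendix A contains the formal statements and complete proofs.

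## 6 Related Work

**Early stopping and post-processing.** Wu et al. (2025) prove consistency of early stopping in overparametrized logistic regression. Li & Sur (2025) and Sterzinger (2026) find optimal recalibration maps in the proportional regime. These maps are optimal among functions of a given score, whereas we compare with all estimators.

**Optimal estimation with random designs.** Barbier et al. (2019) compute the Bayes error of generalized linear models with independent design entries. For Gaussian designs, Clarté et al. (2023) relate message passing to the Bayes probabilities. Advani & Ganguli (2016) and Aubin et al. (2020) construct losses that match Bayesian inference for i.i.d. designs. Li et al. (2024) treat linear regression with rotationally invariant designs at high temperature. These analyses rely on independence or invariance that (A2) does not provide.

**Expectation propagation.** Equations (3) are the adaptive TAP, or expectation propagation (EP), equations of Opper & Winther (2000) and Minka (2001). The function $\mathcal L$ is their free energy in moment coordinates (Opper & Winther, 2005). Kuss & Rasmussen (2005) found EP very accurate in experiments, and Dehaene & Barthelmé (2018) proved asymptotic exactness in fixed dimension. Double-loop algorithms reach stationary points (Heskes & Zoeter, 2002). Convexity was known for Gaussian variational inference, which has a different objective (Challis & Barber, 2013). We know of no earlier proof of uniqueness for (3), or of its high-dimensional exactness for general features.

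**Techniques.** Our variance inequality follows the argument of Cordero-Erausquin, Fradelizi & Maurey (2004). Geodesic convexity of $\log x^\top Cx$ is standard (Wiesel, 2012). Gaussianity and linearity of typical projections go back to Diaconis & Freedman (1984) and Hall & Li (1993). Our version uses stochastic localization (Eldan, 2013), which Eldan, Mikulincer & Zhai (2020) and Jiang, Lee & Vempala (2020) applied to other central limit theorems.

## 7 Examples

- **Any covariance, bounded kurtosis.** Suppose $\mathbb E\langle u,x\rangle^4\le H(\mathbb E\langle u,x\rangle^2)^2$ for all $u$ and a fixed $H$. Let $V$ be spanned by the eigenvectors of $\Sigma=\mathbb Exx^\top$ with eigenvalue above $n^{-3/4}$. Then $\dim V\le R^2n^{3/4}$ and
$$n\,\mathbb E\langle Px,Px'\rangle^4\le nH^2(\operatorname{tr}P\Sigma^2)^2\le H^2R^4n^{-1/2}.$$
This includes finite mixtures of such distributions with fixed weights.
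- **The model of Liu et al.** Rescale their inputs to $N(0,\gamma^2I/d)$ and condition on $\|x\|\le2\gamma$, which has a negligible effect when $d/n\to\kappa$. The first example applies for all $\gamma,\kappa>0$, including beyond their collapse threshold.
- **Wide networks.** Suppose that for some $c>0$, $\langle x,x'\rangle$ equals a constant up to $O(n^{-c})$ in each $L^q$. Then (A2) holds for large $q$, with $V=\mathrm{span}(\mathbb Ex)$. This covers features that approximate a Lipschitz dot-product kernel to such accuracy, for inputs uniform on a sphere of dimension at least a power of $n$.

Some condition like (A2) is needed. If $x$ is uniform on $\{e_1,\dots,e_n\}$, a new input matches exactly one training input with probability tending to $1/e$. Its posterior logit then has a fixed non-Gaussian law, up to sign, so Theorem A.2(a) fails.

## 8 Discussion

The proof has two parts. We first show that the exact posterior nearly solves (3). We then use convexity to show that a near solution is close to the exact one. This second step replaces the state-evolution or weak-signal arguments used for special designs.

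Our guarantee is an additive $o(1)$, without a rate. It is most informative when the Bayes error stays positive, as it does when $d$ is proportional to $n$. Agreement with the posterior holds for every $p$ satisfying (A3), but optimality and calibration require a correct prior. We prove convergence of Algorithm 1, not of the undamped EP iteration, although any convergent run of EP must reach the same point.

## 9 Conclusion

For a broad class of fixed features, minimizing one geodesically convex combination of a discrimination loss and a calibration loss gives asymptotically optimal probabilities. Natural next steps are finite-sample rates, outcomes with more than two values, and features learned from the same outcomes.

## A Formal Statements and Proofs

There are two main results. The first holds for every dataset.

**Theorem A.1.** *Let $x_1,\dots,x_n$ be nonzero. The function $\mathcal L$ is continuously differentiable, and strictly convex along every nonconstant curve*
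$$m_t=(1-t)m_0+tm_1,\qquad C_t=C_0^{1/2}\big(C_0^{-1/2}C_1C_0^{-1/2}\big)^tC_0^{1/2}.\tag{4}$$
*Its stationary points are the solutions of (3). There is exactly one, $(\hat m,\hat C)$, and Algorithm 1 converges to it. Its leave-one-out variances satisfy $\hat v_i\le\|x_i\|^2$.*

Hats now refer to this solution. The second result compares it with the posterior.

**Theorem A.2.** *Assume (A1)–(A3).*

*(a) The 2-Wasserstein distance between the law of $\langle\theta,x\rangle$ under $\mu$ and $N(\langle\hat m,x\rangle,x^\top\hat Cx)$ tends to zero in probability. In particular, $\mathbb E(\hat p(x)-p_B(x))^2\to0$.*

*(b) Let $\omega_1,v_1$ be the mean and variance of $\langle\theta,x_1\rangle$ under the posterior $\mu^-$ that omits example 1. Then $(\hat\omega_1-\omega_1,\hat v_1-v_1)\to0$ in probability.*

*(c) The log-odds of $\hat p(x)$ are bounded in probability.*

**Corollary A.3.** *If in addition the prior is correct, then*
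$$\mathbb E\,\mathrm{MSE}_p(\hat p)-\inf_{\tilde p}\mathbb E\,\mathrm{MSE}_p(\tilde p)\to0,$$
*where the infimum is over all estimators. Moreover, in probability,*
$$\mathrm{ECE}(\hat p)\to0,\qquad\mathrm{MSE}_p(\hat p)-\mathbb E_x\operatorname{Var}_Z\sigma\big(\langle\hat m,x\rangle+Z\sqrt{x^\top\hat Cx}\big)\to0.$$

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and use three standard facts.

- **(F1)** For a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succ0$, $\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2\Psi)^{-1}\nabla f\rangle$ (Brascamp & Lieb, 1976). Hence every posterior below has covariance at most $I$ and satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.
- **(F2)** Marginals of log-concave laws are log-concave. A log-concave real variable satisfies $\mathbb E|X|^j\le c_j(\mathbb EX^2)^{j/2}$ (Lovász & Vempala, 2007).
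- **(F3)** The expected uniform deviation between empirical and true means is $O(\sqrt{k/n})$ over sets of VC dimension $k\ge1$. If $\|\psi\|\le R'$, it is at most $4rR'/\sqrt n$ over the functions $\min(1,|\langle w,\psi(x)\rangle|)$ with $\|w\|\le r$, by symmetrization and contraction (Boucheron et al., 2005).

Given $y$, define the *state* of a log-concave real variable $\zeta$ by
$$(z,s,\alpha,\tau)=\Big(\mathbb E\zeta,\ \operatorname{Var}\zeta,\ \mathbb E\sigma(\zeta)-y,\ \frac{\operatorname{Cov}(\sigma(\zeta),\zeta)}{\operatorname{Var}\zeta}\Big),$$
with $\tau=\sigma'(z)$ if $s=0$. For $X=\zeta-z$ we have $\tau s=\mathbb E[X(\sigma(z+X)-\sigma(z))]$. Since $|\sigma''|\le\sigma'\le\frac14$, (F2) gives
$$\sigma'(z)e^{-c_3\sqrt s}\le\tau\le\tfrac14,\qquad|\tau-\sigma'(z)|\le c_3\sqrt s.\tag{5}$$
The lower bound uses Jensen's inequality on $\mathbb E[X^2e^{-|X|}]/s$.

Let $S_y(\omega,v)$ be the state of $N(\omega,v)$ reweighted by $e^{-\ell_y}$. It is continuous on $\mathbb R\times[0,\infty)$, by (5) at $v=0$. For $v>0$, integration by parts gives
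$$\omega=z+v\alpha,\qquad\tau=1/s-1/v.\tag{6}$$

### A.1 Convexity

Put $g_y(z,s)=\ell_y(z)+c(z,s)=G(z,s)-yz+\frac12\log(2\pi es)$.

**Lemma A.4.**

*(a) The supremum in (2) is attained at a unique $(a,b)$. The function $g_y$ is nonnegative, continuously differentiable and increasing in $s$, with $\partial_sg_y=(1/s-b)/2$.*

*(b) We have $b>0$ exactly when $(z,s)$ are the first two coordinates of some $S_y(\omega,v)$ with $v>0$. Then $(\omega,v)=((a-y)/b,1/b)$ and $\nabla g_y=(\alpha,\tau/2)$.*

*(c) The function $g_y$ is jointly convex in $(z,\log s)$, with positive definite Hessian wherever $b>0$.*

*Proof.* The function $\Lambda$ is lower semicontinuous and strictly convex on its domain. The function $G$ is its conjugate, evaluated at $(z,-(z^2+s)/2)$. Jensen's inequality gives
$$G(z,s)\le\mathbb EA(z+\sqrt sZ)-\tfrac12\log(2\pi es).$$
So the conjugate is finite on an open set. It has subgradients there, and these are the maximizers in (2). Strict convexity of $\Lambda$ makes the maximizer unique. Thus $G$ is $C^1$, with $\nabla G=(a-bz,-b/2)$.

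A point with $b>0$ is the maximizer exactly when the density proportional to $e^{a\zeta-b\zeta^2/2-A(\zeta)}$ has mean $z$ and variance $s$. With (6), this proves (b). It also gives $\partial_sg_y>0$, which is immediate when $b=0$. Finally, evaluate (2) at $b=1/s$, $a=bz+A'(z)$ and bound $A$ below by its tangent at $z$. This gives $c\ge0$ and completes (a).

For (c), first suppose $b>0$. Write the maximizing density as $e^{-W}$, so that $W''>b$, and let $X=\zeta-z$. We claim that for $(\beta_1,\beta_2)\ne0$,
$$\operatorname{Var}(\beta_1X+\beta_2X^2)<(\beta_1^2+2s\beta_2^2)/b.\tag{7}$$
Set $f=\beta_1X+\beta_2(X^2-s)$ and $u(\zeta)=e^{W(\zeta)}\int_\zeta^\infty fe^{-W}$. Then $W'u-u'=f$, and $u$ and its first two derivatives grow at most polynomially. Integration by parts and (F1) give
$$\mathbb Ef^2=\mathbb Ef'u=\mathbb E[(u')^2+W''u^2]>2b\operatorname{Var}u+b(\mathbb Eu)^2.$$
Therefore
$$\begin{aligned}\mathbb Ef^2=2\mathbb Ef'u-\mathbb Ef^2&<2\operatorname{Cov}(f',u)-2b\operatorname{Var}u+2\,\mathbb Ef'\,\mathbb Eu-b(\mathbb Eu)^2\\&\le\frac{\operatorname{Var}f'}{2b}+\frac{(\mathbb Ef')^2}b,\end{aligned}$$
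which is (7).

Near this point, $G$ is a smooth function of the moments of $(X,X^2)$. Its Hessian is $K^{-1}$, where $K=\operatorname{Cov}(X,X^2)$ is the $2\times2$ covariance matrix. Its derivative in the second moment is $-b/2$. Along the curve $(z+\epsilon h_1,se^{\epsilon h_2})$, these moments have velocity $h=(h_1,sh_2)$ and acceleration $(0,2h_1^2+sh_2^2)$ at $\epsilon=0$. Hence
$$\frac{d^2G}{d\epsilon^2}\Big|_{\epsilon=0}=h^\top\Big[K^{-1}-\operatorname{diag}\Big(b,\frac b{2s}\Big)\Big]h.$$
By (7), this is positive for $h\neq0$.

Where $b=0$, $G$ touches its convex minorant $\sup_a\{az-\Lambda(a,0)\}$. So along any line in $(z,\log s)$, the continuous function $G$ has a local supporting line at every point, and is therefore convex. The remaining terms of $g_y$ are affine in $(z,\log s)$. ∎

*Proof of Theorem A.1.* Diagonalize $C_0^{-1/2}C_1C_0^{-1/2}$. Along (4), each $u^\top C_tu$ is a nonnegative combination of exponentials in $t$, so its logarithm is convex. Likewise, $\operatorname{tr}C_t$ is strictly convex if $C_0\ne C_1$, and $\log\det C_t$ is affine. By Lemma A.4, each $g_{y_i}(z_i,s_i)$ is convex in $t$. Adding $\|m_t\|^2/2$ proves strict convexity.

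Since $g_y\ge0$, the sublevel sets of $\mathcal L$ are compact. So a minimizer exists, and it is the only stationary point.

Put $\tau_i=2\partial_sg_{y_i}(z_i,s_i)>0$. Stationarity means
$$m=-\sum_i\partial_zg_{y_i}(z_i,s_i)\,x_i,\qquad C^{-1}=I+\sum_i\tau_ix_ix_i^\top.$$
By the Sherman–Morrison formula, $b_i=1/s_i-\tau_i$ is the reciprocal of $x_i^\top(I+\sum_{j\ne i}\tau_jx_jx_j^\top)^{-1}x_i\in(0,\|x_i\|^2]$. Lemma A.4(b) and (6) now show that stationarity is equivalent to (3).

In Algorithm 1, $\mathcal L(m_k,C_k)$ decreases to a limit. This limit is at most $\mathcal L(m',C_k)$ and $\mathcal L(m_k,C')$ for all $m',C'$ and $k\ge1$. Every limit point thus minimizes $\mathcal L$ in each block, so it is stationary. Compactness gives convergence. ∎

### A.2 Projections of Log-Concave Measures

**Lemma A.5.** *Let $\nu\propto\exp(-\|\theta\|^2/2-\Psi(\theta))$, where $\Psi$ is smooth, convex, and depends only on the projection of $\theta$ onto a subspace of dimension at most $n$. Let $C$ be its covariance and $\bar\theta=\theta-\mathbb E\theta$. There is a seminorm $\rho$ with the following properties.*

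*(a) $\rho(u)^2\le u^\top Cu$.*

*(b) For bounded i.i.d. vectors $u,u'$, we have $\mathbb E\rho(u)^4\le4\sqrt{n\,\mathbb E\langle u,u'\rangle^4}$.*

*(c) With $v=u^\top Cu$,*
$$\big|\mathbb Ee^{\mathrm i\langle u,\bar\theta\rangle}-e^{-v/2}\big|+\big\|\mathbb E[\bar\theta e^{\mathrm i\langle u,\bar\theta\rangle}]-\mathrm ie^{-v/2}Cu\big\|\le(1+\|u\|)e^{\|u\|^2/2}\rho(u).$$

*Proof.* Observe $t\theta$ plus an independent Brownian motion. Let $N_t$ and $\Gamma_t$ be the conditional mean and covariance of $\bar\theta$ at time $t$. The filtering equation is $dN_t=\Gamma_t\,d\beta_t$ for a Brownian motion $\beta$. By (F1), $\Gamma_t\preceq I/(1+t)$, so $N_\infty=\bar\theta$. Define
$$Q=\int_0^\infty\Gamma_t^2\,dt,\qquad D=Q-C,\qquad\rho(u)^2=\big\|\mathbb E[Du(Du)^\top]\big\|_{\rm op}.$$
Then $0\preceq Q\preceq I$ and $\mathbb EQ=C$. Part (a) follows from $\rho(u)^2\le\mathbb E\|Qu\|^2\le u^\top Cu$.

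On the orthogonal complement of the given subspace, $\nu$ is an independent standard Gaussian and $D$ vanishes. Thus $\operatorname{rank}D\le n$ and $\|D\|_{\rm op}\le1$.

For symmetric $B$, Itô's formula gives
$$\langle Q,B\rangle=\bar\theta^\top B\bar\theta-2\int_0^\infty N_t^\top B\,dN_t.$$
The first term has variance at most $4\|B\|_F^2$ by (F1). So does the second, by Itô's isometry and $\mathbb EN_tN_t^\top\preceq I$. Hence $\mathbb E\langle D,B\rangle^2\le16\|B\|_F^2$. This extends to all $B$ because $D$ is symmetric.

Let $D'$ be an independent copy of $D$. On the space of matrices, let $\mathcal A$ and $\mathcal B$ be the second-moment operators of $DD'$ and $uu^\top$. Conditioning on $D'$ gives $\|\mathcal A\|_{\rm op}\le16$. Also $\operatorname{tr}\mathcal A=\mathbb E\|DD'\|_F^2\le n$, so $\|\mathcal A\|_F\le4\sqrt n$. Bounding the operator norm in $\rho$ by the Frobenius norm,
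$$\mathbb E\rho(u)^4\le\mathbb E\langle Du,D'u\rangle^2=\operatorname{tr}(\mathcal{AB})\le\|\mathcal A\|_F\|\mathcal B\|_F.$$
Since $\|\mathcal B\|_F^2=\mathbb E\langle u,u'\rangle^4$, this proves (b).

Finally, $\mathcal E=\exp(\mathrm i\langle u,\bar\theta\rangle+u^\top Qu/2)$ is the limit of a bounded exponential martingale, so $\mathbb E\mathcal E=1$. Differentiating in $u$ gives
$$\mathbb E[\bar\theta\mathcal E]=\mathrm iCu+\mathrm i\,\mathbb E[Du\,\mathcal E].$$
The last term has norm at most $e^{\|u\|^2/2}\rho(u)$. Replacing $u^\top Qu$ by $v$ changes $\mathcal E$ by at most $\frac12e^{\|u\|^2/2}\|u\|\rho(u)$ in $L^2$. As $C\preceq I$, we have $\|\mathbb E[\bar\theta f]\|\le\|f\|_{L^2}$ for every $f$, and (c) follows. ∎

### A.3 The Posterior Nearly Solves the Stationarity Equations

Assume (A1)–(A3). Limits of random quantities are in probability. From now on, $m$ and $C$ are the mean and covariance of $\mu$, and $(z_i,s_i,\alpha_i,\tau_i)$ is the state of $\langle\theta,x_i\rangle$ under $\mu$. Define
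$$\tilde C=\Big(I+\sum_i\tau_ix_ix_i^\top\Big)^{-1},\qquad\tilde s_i=x_i^\top\tilde Cx_i.$$

We use two principles repeatedly.

**Transfer.** Let $\psi(x)$ be $x$ or $xx^\top$. Let $w$ be a permutation-invariant function of the training set with $\|w\|^2/n\to0$. By (F3) and exchangeability,
$$\langle w,\psi(x_1)\rangle\to0\quad\Longleftrightarrow\quad\langle w,\psi(x)\rangle\to0.\tag{8}$$

**Subsequences.** Suppose a quantity vanishes along every deterministic sequence of datasets for which certain errors vanish and $\omega_1$ is bounded. Then it vanishes in probability whenever those errors do and $\omega_1$ is bounded in probability. In checking such a claim, we may assume that $y_1=y$ is fixed and $(\omega_1,v_1)\to(\omega,v)$.

**Lemma A.6.** *The variables $\omega_1$ and $z_1$ are bounded in probability, uniformly in the number of examples used to form the posterior.*

*Proof.* Reweighting the prior by $e^{-\sum_i\ell_{y_i}}$ lowers the mean of $\sum_i\ell_{y_i}$. Jensen's inequality and exchangeability therefore give $\mathbb E\ell_{y_1}(z_1)\le\log2+R^2/8$.

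Reweight $\mu^-$ by $e^{-t\ell_{y_1}(\zeta)}$, where $\zeta=\langle\theta,x_1\rangle$ and $0\le t\le1$. The mean of $\zeta$ has derivative $-\operatorname{Cov}(\zeta,\ell_{y_1}(\zeta))$, which is at most $R^2$ in absolute value. So $|z_1-\omega_1|\le R^2$. Averaging over $y_1$,
$$\mathbb E\big[\min(p(x_1),1-p(x_1))\,|\omega_1|\big]\le\mathbb E\ell_{y_1}(\omega_1)\le\log2+9R^2/8.$$
The claim follows from (A3). ∎

**Lemma A.7.** *For every sequence $L\to\infty$ that grows slowly enough, there are $M\in[L,L^2]$ with $M/n\to0$ and a deterministic subspace $U$ with the following properties. Write $x=x^\circ+x^\perp$ with $x^\circ\in U$ and $x^\perp\perp U$.*

*(a) $\mathbb Ex^\perp x^{\perp\top}\preceq(M/n)I$ and $n\,\mathbb E\langle x^\perp,x'^\perp\rangle^4\to0$.*

*(b) $x^{\circ\top}Cx^\circ\to0$ and $x^{\circ\top}\tilde Cx^\circ\to0$. The same holds with $n-1$ training examples.*

*Proof.* Let $\eta=n\,\mathbb E\langle Px,Px'\rangle^q$. Require $L^2(\eta^{2/q}+(1+\dim V)/n)\to0$.

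Let $K(M)$ count the eigenvalues of $\mathbb E\,Px(Px)^\top$ above $M/n$. Since $\int_0^\infty K(M)\,dM\le nR^2$, some $M\in[L,L^2]$ has $MK(M)\le nR^2/\log L$. Let $U$ be spanned by $V$ and the corresponding eigenvectors. Its dimension $k$ satisfies $kM/n\to0$.

The first claim in (a) holds by construction. It implies $n\,\mathbb E\langle x^\perp,x'^\perp\rangle^2\le MR^2$. Projection cannot increase $\mathbb E\langle u,u'\rangle^q=\|\mathbb Eu^{\otimes q}\|^2$. Applying $t^4\le\epsilon^2t^2+\epsilon^{4-q}t^q$ with $\epsilon\downarrow\eta^{1/q}$, we get
$$n\,\mathbb E\langle x^\perp,x'^\perp\rangle^4\le\eta^{2/q}MR^2+\eta^{4/q}\to0.$$

For (b), consider weights $\lambda_i\in(0,1]$ such that the pairs $(x_i,\lambda_i)$ are exchangeable and $1/\lambda_1$ is bounded in probability. Let $X,X^\circ,X^\perp$ have rows $\sqrt{\lambda_i}x_i$, $\sqrt{\lambda_i}x_i^\circ$, $\sqrt{\lambda_i}x_i^\perp$, and put $C_\lambda=(I+X^\top X)^{-1}$. Let $\Pi$ project onto the column space of $X^\circ$, so $\operatorname{rank}\Pi\le k$. Since $XC_\lambda X^\top\preceq I$ and $C_\lambda\preceq I$,
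$$\begin{aligned}\sum_i\lambda_ix_i^{\circ\top}C_\lambda x_i^\circ=\|\Pi X^\circ C_\lambda^{1/2}\|_F^2&\le2\|\Pi XC_\lambda^{1/2}\|_F^2+2\|\Pi X^\perp\|_F^2\\&\le2k+2\sqrt k\,\|X^\perp X^{\perp\top}\|_F.\end{aligned}$$
The expectation is at most $2k+2\sqrt{kn(R^4+MR^2)}=o(n)$. Thus the bounded variable $x_1^{\circ\top}C_\lambda x_1^\circ$ tends to zero in probability and in mean.

By (5) and Lemma A.6, we may take $\lambda_i=\tau_i$, which gives $C_\lambda=\tilde C$. We may also take $\lambda_i=\sigma'(\langle\theta,x_i\rangle)$ with $\theta\sim\mu$, and then $C\preceq\mathbb E_\mu C_\lambda$ by (F1). This proves (b) with $x_1$ in place of $x$.

To pass to a new input, draw $\xi$ from $N(0,C)$ or $N(0,\tilde C)$. The sets $\{x:|\langle u,x^\circ\rangle|>\epsilon\}$ have VC dimension $O(k+1)=o(n)$. By (F3), $\langle\xi,x_1^\circ\rangle\to0$ implies $\langle\xi,x^\circ\rangle\to0$. The conditional variance of this Gaussian variable must then vanish. Nothing changes with $n-1$ examples. ∎

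Let $\rho$ and $\rho^-$ be the seminorms of $\mu$ and $\mu^-$. Lemmas A.5 and A.7 give
$$\rho(x)\le\rho(x^\perp)+\sqrt{x^{\circ\top}Cx^\circ}\to0,\qquad\rho^-(x_1)\to0.\tag{9}$$
The second limit holds because $x_1$ is a new input for $\mu^-$.

**Lemma A.8.** *We have $\mathbb E\|\tilde C-C\|_*=o(n)$, $\tilde s_1-s_1\to0$, and*
$$(z_1,\tilde s_1,\alpha_1,\tau_1)-S_{y_1}(\omega_1,v_1)\to0.$$

*Proof.* Write $\zeta_i=\langle\theta,x_i\rangle$ and $r_i=\operatorname{Cov}_\mu(\sigma(\zeta_i)-\tau_i\zeta_i,\theta)$. Since $C\preceq I$, we have $\|r_i\|\le\sqrt{s_i}/4$.

*Step 1: the state.* Take a deterministic sequence with $\rho^-(x_1)\to0$, $y_1=y$ and $(\omega_1,v_1)\to(\omega,v)$. By Lemma A.5(c) with $u=tx_1$, the law of $\zeta_1$ under $\mu^-$ converges to $N(\omega,v)$. By (F2), expectations of continuous functions of polynomial growth converge too. Reweighting by $e^{-\ell_y}$ gives $(z_1,s_1,\alpha_1,\tau_1)\to S_y(\omega,v)$, using (5) if $v=0$.

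*Step 2: $\|r_1\|\to0$ along the same sequence.* If $v=0$, this follows from $s_1\to0$. Otherwise let $C^-$ be the covariance of $\mu^-$, and set
$$\xi=\Big(I-\frac{C^-x_1x_1^\top}{v_1}\Big)(\theta-\mathbb E_{\mu^-}\theta).$$
Under $\mu^-$, this vector is centered with covariance at most $I$. The matrix in parentheses has bounded norm and annihilates $C^-x_1$. Hence Lemma A.5(c) gives $\|\mathbb E_{\mu^-}[\xi e^{\mathrm it\zeta_1}]\|\to0$ for each $t$.

If $h$ is continuous with at most linear growth and $T$ is a finite combination of these exponentials, then
$$\limsup\|\mathbb E_{\mu^-}[\xi h(\zeta_1)]\|\le\|h-T\|_{L^2(N(\omega,v))}.$$
Such $T$ are dense, so the left side is zero.

Under $\mu$, the variable $\sigma(\zeta_1)-\tau_1\zeta_1$ is uncorrelated with $\zeta_1$. Since $\theta-\xi$ is affine in $\zeta_1$, we may replace $\theta$ by $\xi$ in $r_1$. Then $r_1$ is a combination, with bounded coefficients, of $\mathbb E_{\mu^-}[\xi h(\zeta_1)]$ for the three functions $h=e^{-\ell_y}$, $\sigma e^{-\ell_y}$ and $\zeta e^{-\ell_y}$. So $\|r_1\|\to0$.

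By (9) and Lemma A.6, both steps hold in probability.

*Step 3: the covariance.* Integration by parts under $\mu$ gives
$$m=-\sum_i\alpha_ix_i,\qquad C+\sum_ix_i(\tau_iCx_i+r_i)^\top=I.\tag{10}$$
Thus $B:=\tilde C-C=\tilde C\sum_ix_ir_i^\top$, and $\mathbb E\|B\|_*\le nR\,\mathbb E\|r_1\|=o(n)$.

The matrix $B$ does not depend on the choice of $L$ in Lemma A.7. So we may apply that lemma again, with $L$ so slow that $L^2\,\mathbb E\|B\|_*/n\to0$. Then
$$\mathbb E|x^{\perp\top}Bx^\perp|\le(M/n)\,\mathbb E\|B\|_*\to0,$$
and
$$|x^\top Bx-x^{\perp\top}Bx^\perp|\le2R\Big(\sqrt{x^{\circ\top}Cx^\circ}+\sqrt{x^{\circ\top}\tilde Cx^\circ}\Big)\to0.$$
Since $\|B\|_{\rm op}\le1$, we have $\|B\|_F^2\le\|B\|_*$. Now (8) gives $\tilde s_1-s_1=x_1^\top Bx_1\to0$. ∎

### A.4 Exactness and Optimality

*Proof of Theorem A.2.* By Theorem A.1, $(\hat z_i,\hat s_i,\hat\alpha_i,\hat\tau_i)=S_{y_i}(\hat\omega_i,\hat v_i)$ with $0<\hat v_i\le R^2$. Define
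$$\Delta_i=(\hat\alpha_i-\alpha_i)(\hat z_i-z_i)+\tfrac12(\hat\tau_i\hat s_i-\tau_i\tilde s_i)\log\frac{\hat s_i}{\tilde s_i}.$$
We show that these terms have a nonpositive sum, while each is nearly nonnegative.

*Step 1: the sum.* By (3) and (10), the first terms sum to $-\|\hat m-m\|^2$. For weights $w_i\ge0$, the function
$$\Phi_w(\Gamma)=\operatorname{tr}\Gamma-\log\det\Gamma+\sum_iw_i\log(x_i^\top\Gamma x_i)$$
is convex along (4). It is stationary, hence minimal, at $\tilde C$ when $w_i=\tau_i\tilde s_i$, and at $\hat C$ when $w_i=\hat\tau_i\hat s_i$. Compare $\tilde C$ with $\hat C$ under each choice and add the two inequalities. This shows that the second terms have a nonpositive sum. Therefore
$$\sum_i\Delta_i\le-\|\hat m-m\|^2.\tag{11}$$

*Step 2: a uniform lower bound.* If $X$ is centered with variance at most $R^2$, then $z\mapsto\mathbb E\ell_y(z+X)$ is convex and lies between $\ell_y$ and $\ell_y+R^2/8$. So a state with $s\le R^2$ satisfies
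$$\alpha(z-z')\ge\ell_y(z)-\ell_y(z')-R^2/8\quad\text{for all }z'.$$
Applying this to both states bounds the first term of $\Delta_i$ below by $-R^2/4$.

With $\underline s=\min(\hat s_i,\tilde s_i)$, the second term is at least
$$-\tfrac18\,\underline s\log(R^2/\underline s).\tag{12}$$
Hence $\Delta_i\ge-R^2/2$.

*Step 3: the limit of $\Delta_1$.* Take a deterministic sequence with $y_1=y$, $(\omega_1,v_1)\to(\omega,v)$ and $(z_1,\tilde s_1,\alpha_1,\tau_1)\to S_y(\omega,v)$. Pass to a subsequence with $(\hat\omega_1,\hat v_1)\to(\omega',v')$, allowing $\omega'=\pm\infty$. There are four cases.

- Suppose $\omega'=\pm\infty$. By (6), $\hat z_1\to\pm\infty$, so $\hat\alpha_1+y$ tends to 1 or 0 respectively. The limit of $\alpha_1+y$ lies in $(0,1)$. Thus $\Delta_1\to\infty$.
- Suppose $\omega'$ is finite and $v,v'>0$. The gradient of $g_y$ in $(z,\log s)$ is $(\alpha,\tau s/2)$. So $\Delta_1$ tends to the inner product of the difference of two points with the difference of their gradients. By Lemma A.4(b,c), this is positive unless $(\omega',v')=(\omega,v)$, in which case it is zero.
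- Suppose $\omega'$ is finite and exactly one of $v,v'$ is zero. Then the second term of $\Delta_1$ tends to $+\infty$.
- Suppose $\omega'$ is finite and $v=v'=0$. By (12), $\liminf\Delta_1\ge(\sigma(\omega')-\sigma(\omega))(\omega'-\omega)$.

In every case $\liminf\Delta_1\ge0$, with strict inequality unless $(\omega',v')=(\omega,v)$.

*Step 4: training inputs.* By Step 3 and Lemmas A.6 and A.8, the negative part $(\Delta_1)_-$ vanishes in probability. It is bounded by Step 2, so it vanishes in mean. Exchangeability and (11) give
$$\mathbb E(\Delta_1)_++\tfrac1n\mathbb E\|\hat m-m\|^2\le\mathbb E(\Delta_1)_-\to0.$$
Thus $\Delta_1\to0$, and the strict inequality in Step 3 proves (b). By continuity of $S_y$ and Lemma A.8, the differences $\hat z_1-z_1$, $\hat s_1-s_1$ and $\hat\tau_1-\tau_1$ all vanish.

*Step 5: new inputs.* Since $\hat C-\tilde C=\hat C(\tilde C^{-1}-\hat C^{-1})\tilde C$,
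$$\|\hat C-C\|_F^2\le\|\hat C-C\|_*\le R^2\sum_i|\hat\tau_i-\tau_i|+\|\tilde C-C\|_*.$$
The right side has expectation $o(n)$. Applying (8) to $\hat m-m$ and $\hat C-C$ gives
$$\langle\hat m-m,x\rangle\to0,\qquad x^\top(\hat C-C)x\to0.$$

Consider any deterministic sequence with $\rho(x)\to0$ and $x^\top Cx\to v$. By Lemma A.5(c), the law of $\langle\theta-m,x\rangle$ under $\mu$ converges weakly to $N(0,v)$. Its second moment converges too, so it converges in the 2-Wasserstein distance. Together with (9), this proves (a).

Finally, apply Lemma A.6 with $n+1$ examples, regarding $x$ as the omitted one. It shows that $\langle m,x\rangle$ is bounded in probability, and hence so is $\langle\hat m,x\rangle$. Since $x^\top\hat Cx\le R^2$, (c) follows. ∎

*Proof of Corollary A.3.* Optimality follows from (1) and Theorem A.2(a).

For the other claims, let $f(x,\zeta)$ be bounded by 1 and 1-Lipschitz in $\zeta$. It may depend on the training set. Define
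$$F(\theta)=\mathbb E_xf(x,\langle\theta,x\rangle),\qquad\tilde F(\theta)=\mathbb E_xf(x,\langle m,x^\circ\rangle+\langle\theta,x^\perp\rangle).$$
By Lemma A.7(b), $\mathbb E_\mu|F-\tilde F|\to0$. By Lemma A.7(a), $\tilde F$ is $\sqrt{M/n}$-Lipschitz, so (F1) gives $\operatorname{Var}_\mu\tilde F\le M/n\to0$.

Given the training set, $\theta^*$ has law $\mu$. Hence $F(\theta^*)-\mathbb E_\mu F\to0$, and Theorem A.2(a) yields
$$\mathbb E_xf(x,\langle\theta^*,x\rangle)-\mathbb E_x\mathbb E_Zf\big(x,\langle\hat m,x\rangle+Z\sqrt{x^\top\hat Cx}\big)\to0.$$
For $f=(\sigma(\zeta)-\hat p(x))\mathbf 1\{\hat p(x)\in I_j\}$, the second term is zero. Summing absolute values over the bins gives $\mathrm{ECE}(\hat p)\to0$. Taking $f=(\sigma(\zeta)-\hat p(x))^2$ gives the formula for $\mathrm{MSE}_p(\hat p)$. ∎
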